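# Partially Bayes p-values without a noise model

Claude

*Autonomous unpublished manuscript*

*Draft manuscript, January 2027*

**Abstract.** We test the means of many units, each measured $K$ times, when every unit has its own unknown and possibly skewed noise distribution. Partially Bayes p-values learn the population of noise distributions from within-unit residuals. Their existing theory relies on a correctly specified and identifiable noise model. We show that such a model is not needed. If the population lies in any regular model whose mixtures are identifiable from $k$ replicates, then $2k+2$ replicates identify it among all populations of centered, finite-variance laws, while $2k+1$ in general do not. In particular, six replicates suffice for regular scale families and for generic families of any dimension. For an arbitrary population of smooth noise laws, the residuals determine the entire null distribution up to a total variation error whose worst case is $e^{-\Theta(K)}$. A single nonparametric prior therefore yields p-values with oracle calibration and power as the number of units $n$ grows, exactly in the first case and up to an exponentially small error in the second. A conservative version controls the false discovery proportion in finite samples under only a variance bound. For normal noise and $K\ge6$, it certifies the null distribution at the rate $n^{-1/4}$, which is optimal up to logarithms.

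## 1 Introduction

Consider $n$ independent units, such as genes, each measured $K\ge2$ times, with $n$ large and $K$ small. For every unit we wish to test $H_i:\theta_i=0$, where $\theta_i$ is the mean of its measurements. The nuisance parameter of unit $i$ is its whole noise distribution $W_i$. It belongs to the set $\mathcal W$ of laws $W$ on $\mathbb R$ with mean zero and finite variance $\sigma_W^2$. Ignatiadis and Ma (2025) propose to keep the means fixed and to pool information about the noise through the hierarchy

$$
Z_{ij}=\theta_i+\varepsilon_{ij},\qquad \varepsilon_{i1},\dots,\varepsilon_{iK}\mid W_i\overset{\rm iid}{\sim}W_i,\qquad W_i\mid G\overset{\rm iid}{\sim}G,\qquad G\sim\Pi. \tag{1}
$$

The test statistic is the average $T_i=\bar Z_i$. The nuisance parameter statistic is the configuration $U_i=(Z_{ij}-T_i)_{j\le K}$ of Fisher (1934), whose law does not involve $\theta_i$.

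We write $\mathsf N_K(G)=\int W^{\otimes K}\,G(dW)$ for the law of a null unit's measurements, and $\mathsf Q_K(G)$ for the law of its configuration. An oracle who knows $G$ computes the conditional tail area $P^{\rm or}$ under $\mathsf N_K(G)$. The partially Bayes p-value is its posterior average:

$$
P^{\rm or}(t,u,G)=\mathbb P_G\big[|T|\ge|t|\;\big|\;U=u\big],\qquad
P_i^{\rm PB}=\int P^{\rm or}(T_i,U_i,G)\,\Pi(dG\mid U_1,\dots,U_n). \tag{2}
$$

Whether (2) can work depends on one question. The configurations reveal $\mathsf Q_K(G)$, but the p-value requires $\mathsf N_K(G)$. How much of the second is determined by the first?

### 1.1 Motivation: Noise that differs across units

With few replicates, the gain from pooling is usually obtained by assuming a model for the noise. Limma (Smyth, 2004) takes every $W_i$ to be normal. Ignatiadis and Ma ask whether normality can be removed without giving up power. They state the general model (1), and then restrict it so that all $W_i$ are rescalings of one symmetric shape. Their calibration theorems for $n\to\infty$ assume that $G$ is estimated consistently, a condition they relate to identifiability.

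A common shape is a strong restriction, since some genes may be skewed and others prone to outliers. Removing it looks difficult. A handful of observations cannot reveal an individual $W_i$, and the map $G\mapsto\mathsf Q_K(G)$ is not injective for any $K$.

We show that this failure of injectivity does little harm. It does not occur at populations that some regular model could have identified from about half as many replicates, and the analyst need not know which model that is. At all other smooth populations, its effect is exponentially small in $K$.

### 1.2 Summary of contributions

Our main results are in Section 3. Theorem 2 gives exact identification from $2k+2$ replicates, and Proposition 4 shows that this number is sharp. Theorem 6 bounds the identification error for arbitrary populations of smooth laws, with a matching exponential lower bound.

Section 4 turns both results into guarantees on calibration and power for (2), in the frequentist and empirical Bayes frames (Theorem 8). Section 5 constructs p-values with a finite-sample guarantee for all noise laws of bounded variance (Theorem 9), and determines the cost of not assuming normality when the noise is in fact normal (Theorem 10). Related work is discussed in Section 2, and the proofs are in the Supplement.

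## 2 Related work

Placing a prior on the nuisance parameters alone goes back to Brown (1965) and Cox (1975). The oracle in (2) is a conditional predictive p-value in the sense of Bayarri and Berger (2000). For normal noise, Ignatiadis and Sen (2025) approximate this oracle at nearly parametric rates, and Nandy et al. (2026) treat variances that follow a trend.

Another approach to non-normal noise uses invariance. Barber and Samworth (2025) pool permuted statistics to obtain compound p-values, which are valid on average across units (Armstrong, 2022). Ignatiadis and Roquain (2026) obtain finite-sample false discovery rate control with learned statistics under sign-flip or rotation invariance, together with oracle power in a sparse version of the limma model. When the noise is symmetric, their finite-sample procedures are much less conservative than ours. The null hypothesis of a zero mean with skewed noise has no such invariance.

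The closest identification results concern replicates whose joint law is observed. Vandermeulen and Scott (2019) show that a mixture of $m$ arbitrary laws is determined by groups of $2m$ observations, and by groups of four if the laws are linearly independent; see also Vandermeulen and Saitenmacher (2022). Newman (2026) studies general mixing laws that are determined by a single moment measure, using a conditional completeness condition. The principle that completeness can force uniqueness belongs to this literature, and is related to Hu and Schennach (2008) and to the flat extensions of Curto and Fialkow (1996).

In our problem the joint law of the noise is the unknown target, because each unit has an arbitrary shift. One could apply a four-observation theorem to the configurations of four blocks of size $k$. This would use $4k$ replicates, and for $k=2$ it could not distinguish a skewed law from its reflection.

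Our proof of Theorem 2 handles the shifts by differentiating characteristic functions, as in Kotlarski (1967), with a regularity condition of the type used by Evdokimov and White (2012). It also uses the notion of the support of an operator (Arveson, 1974; Erdos et al., 1998). The proof of Theorem 6 uses held-out replicates, as do Ignatiadis et al. (2023), and complex-analytic extrapolation, as do Polyanskiy et al. (2017). Exponentially shrinking identified sets appear for discrete-choice panels in Chernozhukov et al. (2013).

## 3 Identification: What the configurations determine

Write $\phi_W$ for the characteristic function of $W$, and $G^\star$ for the data-generating population.

### 3.1 Regime I: The population lies in an unknown model

**Definition 1** (Identifiable models and regular laws). A Borel set $\mathcal V\subset\mathcal W$ is *$k$-identifiable* if $G\mapsto\mathsf Q_k(G)$ is injective on the probability measures on $\mathcal V$. A law $W\in\mathcal W$ is *regular* if $\phi_W$ and $\phi_W'$ have no common real zero, or if $W$ has all moments and is determined by them.

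The first condition is the one needed by an analyst who knows the model $\mathcal V$ and has $k$ replicates; compare Proposition 11 of Ignatiadis and Ma. The second holds for every law in $\mathcal W$ that is infinitely divisible or has a moment generating function near zero.

To see why the model need not be known, consider normal noise. A law $W\in\mathcal W$ is normal exactly when $R_W(s):=\phi_W'(s)+\sigma_W^2s\,\phi_W(s)$ vanishes identically. This is the characteristic function form of Stein's identity (Tikhomirov, 1980). Because the noise has mean zero,

$$
R_W(s)=\mathbb E_W[h_s(\varepsilon_1,\varepsilon_2,\varepsilon_3)],\qquad h_s(x,y,z)=\{\mathrm i(x-y)+s(y-z)^2/2\}\,e^{\mathrm isx}. \tag{3}
$$

The product $h_s(\varepsilon_1,\varepsilon_2,\varepsilon_3)\overline{h_s(\varepsilon_4,\varepsilon_5,\varepsilon_6)}$ is unchanged by a common shift. Hence $\mathsf Q_6(G)$ determines $\int|R_W(s)|^2\,G(dW)$. If this is zero for all $s$, almost every unit is normal. Our first theorem shows that a comparable conclusion holds for every identifiable model of regular laws.

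**Theorem 2** (Exact identification). *Let $\mathcal V$ be a $k$-identifiable set of regular laws. Suppose that $G^\star(\mathcal V)=1$ and $\int\sigma_W^2\,G^\star(dW)<\infty$, and let $K\ge2k+2$. If $G$ is any probability measure on $\mathcal W$ with $\mathsf Q_K(G)=\mathsf Q_K(G^\star)$, then $G=G^\star$.*

The competitor $G$ is unrestricted. Its laws need not be regular, symmetric or continuous. The next result shows that small values of $k$ are common.

**Proposition 3** (Examples). *The following models consist of regular laws.*

*(a) The rescalings of a nondegenerate regular law form a $2$-identifiable model.*

*(b) Let $e^{-\psi_1},\dots,e^{-\psi_d}$ be characteristic functions of symmetric infinitely divisible laws in $\mathcal W$, with real, linearly independent $\psi_l$. The laws with characteristic functions $\exp(-\sum_la_l\psi_l)$, $a\in(0,\infty)^d$, form a $(d+2)$-identifiable model.*

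*(c) Let $A$ be a compact metric space. Let $\mathcal D$ be the space of centered densities with $\int e^{|x|}w(x)\,dx<\infty$, with the corresponding weighted $L^1$ distance. For a residual set of maps $a\mapsto w_a$ in $C(A,\mathcal D)$, the model $\{w_a:a\in A\}$ is $2$-identifiable.*

By (a), six replicates suffice to recover a common-shape population without imposing a common shape. By (c), they also suffice for a generic family of shapes, whatever its dimension. In (b), the noise is a sum of $d$ sources with unit-specific intensities, and $2d+6$ replicates suffice.

**Proposition 4** (The number $2k+2$ is sharp). *For every $k\ge2$, there are a population $G^\star$ satisfying the conditions of Theorem 2 and a population $G'$, both supported on two-component normal mixtures, such that for $2\le K\le2k+1$,*

$$
\mathsf Q_K(G')=\mathsf Q_K(G^\star)\qquad\text{and}\qquad \lim_{\alpha\downarrow0}\frac1\alpha\,\mathbb P_{G'}\big[P^{\rm or}(T,U,G^\star)\le\alpha\big]=\infty .
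$$

*Moreover, let $\theta_1=0$. Any sequence of functions of $(T_1,U_1,\dots,U_n)$ that converges in probability to $P^{\rm or}(T_1,U_1,G^\star)$ under $G^\star$ has the same limit under $G'$.*

With one replicate fewer, then, no prior can match the oracle under $G^\star$ and remain calibrated under $G'$.

### 3.2 Regime II: The population is arbitrary

We now make no assumption that relates the noise laws of different units. We require only that each law is smooth.

**Definition 5** (Smooth noise). For $L\ge1$, let $\mathcal S_L$ consist of the centered laws whose density $w$ extends holomorphically to the strip $|\operatorname{Im}z|<2/L$ and satisfies

$$
\int e^{|x|/L}w(x)\,dx\le L,\qquad \int_0^1\frac{dx}{w(x)}\le L,\qquad \int|w(x+\mathrm iy)|\,dx\le e^{Ly^2}\quad\text{for }|y|<2/L .
$$

For example, let $\mathcal M_b$ be the set of all centered mixtures, finite or not, of normal laws with means in $[-b,b]$ and variances in $[1/b,b]$. Then $\mathcal M_b\subset\mathcal S_L$ for large $L$.

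**Theorem 6** (Identification up to an exponentially small error). *There are $C,c>0$, depending only on $L$, such that for all $K\ge2$ and all probability measures $G,G'$ on $\mathcal S_L$,*

$$
\mathsf Q_K(G)=\mathsf Q_K(G')\quad\Longrightarrow\quad \mathrm{TV}\big(\mathsf N_K(G),\mathsf N_K(G')\big)\le Ce^{-cK}.
$$

*For every $K\ge2$, there are $G,G'$ on $\mathcal M_1$ with equal configuration laws for which this distance is at least $e^{-2\pi^2K}$.*

The bound covers all tests based on all $K$ replicates, including those that condition on the full configuration. By comparison, normal, Student and bootstrap calibrations of the $t$-statistic generally have errors that are powers of $1/K$ (see Fan et al., 2007, for the consequences in multiple testing).

The proof has two steps. Holding out $r$ replicates identifies $r$ conditional moments of the average of the others, which determines $\mathsf N_{K-r}$ to within $Ce^{-cr}$. We then recover the held-out replicates by extrapolating in the probability of holding one out.

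## 4 Calibration: One prior in two sampling frames

The prior below is chosen without knowledge of $\mathcal V$ or $k$.

**Assumption 7** (Prior). The set $\mathcal W_0\subset\mathcal W$ consists of continuous densities and is compact in the supremum norm. Its members satisfy $0<\underline w\le w\le\overline w$, where $\overline w$ is bounded and

$$
\int\overline w(x)\big\{1+x^2+\log(\overline w(x)/\underline w(x))\big\}\,dx<\infty .
$$

The prior $\Pi$ has full weak support on the space $\mathcal P(\mathcal W_0)$ of probability measures on $\mathcal W_0$.

One example is a Dirichlet process whose base measure has full support on $\mathcal W_0=\mathcal M_b$.

We use two sampling frames of Ignatiadis and Ma. In the *frequentist frame*, $W_1,\dots,W_n\in\mathcal W_0$ are fixed, and we suppose that their empirical distribution $G_n$ converges weakly to $G^\star$. In the *empirical Bayes frame*, they are drawn independently from $G^\star\in\mathcal P(\mathcal W_0)$. In both frames the means are arbitrary fixed numbers.

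Let $\mathcal H_0=\{i:\theta_i=0\}$ and $P_i^\star=P^{\rm or}(T_i,U_i,G^\star)$. Let $\mathcal R_\alpha$ and $\mathcal R^\star_\alpha$ be the rejection sets of the Benjamini–Hochberg (BH) procedure at level $\alpha$, applied to the $P_i^{\rm PB}$ and to the $P_i^\star$. Define the identification error

$$
\Delta=\sup\big\{\mathrm{TV}(\mathsf N_K(G),\mathsf N_K(G^\star)):\ G\in\mathcal P(\mathcal W_0),\ \mathsf Q_K(G)=\mathsf Q_K(G^\star)\big\}.
$$

**Theorem 8** (Calibration and power as $n\to\infty$). *Fix $K$ and suppose Assumption 7 holds. In both frames, and for $0<\alpha'<\alpha<1$ in (c),*

$$
\begin{aligned}
&\text{(a)}\quad \limsup_n\ \frac1n\sum_{i=1}^n\mathbb E\,|P_i^{\rm PB}-P_i^\star|\le\Delta,\\
&\text{(b)}\quad \limsup_n\ \mathbb E\sup_{x\in[0,1]}\Big(\frac1n\#\{i\in\mathcal H_0:P_i^{\rm PB}\le x\}-x\Big)\le2\sqrt\Delta,\\
&\text{(c)}\quad \limsup_n\ \frac1n\,\mathbb E\,|\mathcal R^\star_{\alpha'}\setminus\mathcal R_\alpha|\le\frac{2\sqrt\Delta}{\alpha-\alpha'}.
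\end{aligned}
$$

*In the empirical Bayes frame, also*

$$
\text{(d)}\quad \limsup_n\ \max_{i\in\mathcal H_0}\ \mathbb E\sup_{x\in[0,1]}\big|\mathbb P[P_i^{\rm PB}\le x\mid U_1,\dots,U_n]-x\big|\le\Delta .
$$

*Here $\Delta=0$ under the conditions of Theorem 2. If $\mathcal W_0\subset\mathcal S_L$, then $\Delta\le Ce^{-cK}$ for every $G^\star$.*

When $\Delta=0$, part (b) makes the $P_i^{\rm PB}$ asymptotic compound p-values. It also gives asymptotic false discovery rate control for BH whenever the proportion of discoveries stays bounded away from zero in probability. Part (c) says that BH finds all but $o(n)$ of the discoveries that the oracle makes at any smaller level.

## 5 Extension: Finite-sample guarantees

Theorem 8 is asymptotic, and it requires the noise laws to lie in $\mathcal W_0$. We now give a modification whose validity needs only a known bound $\sigma_{W_i}^2\le M$. Some restriction of this kind is necessary when testing means (Bahadur and Savage, 1956).

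### 5.1 Conservative recalibration

Following Berger and Boos (1994), we maximize a p-value over a confidence set for the nuisance parameter, which here is $G$. Represent a configuration by the differences $D=(Z_j-Z_1)_{j=2}^K$. For two configuration laws, let $\|Q-Q'\|_\square$ be their largest discrepancy over events of the form "$D$ lies in a given product of intervals."

Take $n=2m$ for simplicity, and split the units at random into two halves. For each half $I$, let $\widehat Q_I$ be the empirical law of its configurations and $G_I$ the empirical law of its $W_i$. Use the other half to choose a continuous score $S_I:\mathbb R^K\to\mathbb R$, with small values counting against the null. With $\rho=5\sqrt{K\log(m+1)/m}$, set

$$
\begin{aligned}
\mathcal C_I&=\Big\{G:\ \int\sigma_W^2\,G(dW)\le M,\ \ \|\mathsf Q_K(G)-\widehat Q_I\|_\square\le\rho\Big\},\\
\widetilde P_i&=\min\Big\{1,\ \rho+\sup_{G\in\mathcal C_I}\mathsf N_K(G)\big(\{z:S_I(z)\le S_I(Z_i)\}\big)\Big\},\qquad i\in I .
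\end{aligned} \tag{4}
$$

We put $\widetilde P_i=1$ if $\mathcal C_I$ is empty.

**Theorem 9** (Finite-sample validity and oracle equivalence). *Let $W_1,\dots,W_n\in\mathcal W$ be fixed, with variances at most $M$.*

*(a) For any choice of scores, with probability at least $1-4(n/2)^{-2K}$, we have $G_I\in\mathcal C_I$ for both halves and*

$$
\#\{i\in\mathcal H_0:\widetilde P_i\le x\}\le nx\qquad\text{for all }x\in[0,1].
$$

*On this event, BH at any level $\alpha$ has false discovery proportion at most $\alpha$.*

*(b) Suppose in addition that Assumption 7 holds, that we are in the frequentist frame, and that $G^\star$ and $K$ satisfy the conditions of Theorem 2. Take $S_I=P^{\rm or}(\cdot,\cdot,\widehat G)$, where $\widehat G$ is the posterior mean of $G$ given the configurations of the other half. Then $n^{-1}\sum_i\mathbb E|\widetilde P_i-P_i^\star|\to0$, and Theorem 8(c) holds for the $\widetilde P_i$ with $\Delta=0$.*

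Thus validity does not depend on identification, and the protection is asymptotically free when Theorem 2 applies.

### 5.2 Normal means with unknown and varying variance

Suppose the noise is normal but the analyst does not assume so. How quickly does the confidence set shrink? Let $\mathfrak D_{\rm BL}$ be the distance between laws on $\mathbb R^K$ defined by $1$-Lipschitz test functions bounded by one.

**Theorem 10** (The cost of not assuming normality). *Let $K\ge6$ and $M\ge2$. The constants below depend only on $K$ and $M$.*

*(a) Suppose $W_i=\mathrm N(0,\sigma_i^2)$ with arbitrary $\sigma_i^2\in[1/M,M]$. On the event of Theorem 9(a),*

$$
\sup_{G\in\mathcal C_I}\mathfrak D_{\rm BL}\big(\mathsf N_K(G),\mathsf N_K(G_I)\big)\le\epsilon_n:=Cn^{-1/4}(1+\log n)^C .
$$

*(b) Consider any confidence set for $\mathsf N_K(G_n)$ that is computed from $U_1,\dots,U_n$ and has coverage at least $0.9$ whenever all noise variances are at most $M$. Under standard normal noise, its diameter is at least $cn^{-1/4}(\log n)^{-1/2}$ with probability at least $1/2$.*

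For a $1$-Lipschitz score and any $\eta\in(0,1]$, part (a) gives

$$
\widetilde P_i\le\mathsf N_K(G_I)\big(\{z:S_I(z)\le S_I(Z_i)+\eta\}\big)+\rho+\epsilon_n/\eta .
$$

At $\eta=0$, the first term is the compound p-value of an analyst who knows all the noise laws. So at significance levels much larger than $\epsilon_n$, dropping normality costs only a vanishing shift of the critical value and a factor $1+o(1)$ in the level. This covers a moderated $t$-statistic $\tilde t$ with fixed hyperparameters, because $-\log(1+|\tilde t|)$ is Lipschitz.

## 6 Conclusion

Conditional inference given the configuration can be carried out with a fixed number of replicates and a different unknown noise law for each unit. For identification, not knowing a regular model raises the required number of replicates from $k$ to at most $2k+2$. If no such model exists and the noise is smooth, the remaining error is exponentially small in $K$.

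We have not optimized constants, and (4) is too conservative for routine use at common sample sizes. We have proved a rate in $n$ only for normal noise, and Theorem 8 does not address very sparse signals. Proposition 4 shows that $2k+2$ is sharp over all models, but a particular model may need fewer replicates.

## References

Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv:2209.13686.

Arveson, W. (1974). Operator algebras and invariant subspaces. *Ann. Math.* 100.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Barber, R. F. and Samworth, R. J. (2025). False discovery rate control with compound p-values. arXiv:2507.21465.

Bayarri, M. J. and Berger, J. O. (2000). P values for composite null models. *JASA* 95.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.

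Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Brown, M. B. (1965). *A secondarily Bayes approach to the two-means problem.* PhD thesis, Princeton University.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Cox, D. R. (1975). A note on partially Bayes inference and the linear model. *Biometrika* 62.

Curto, R. E. and Fialkow, L. A. (1996). Solution of the truncated complex moment problem for flat data. *Mem. Amer. Math. Soc.* 119.

Erdos, J. A., Katavolos, A. and Shulman, V. S. (1998). Rank one subspaces of bimodules over maximal abelian selfadjoint algebras. *J. Funct. Anal.* 157.

Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* 28.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's t or bootstrap calibration be applied? *JASA* 102.

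Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proc. R. Soc. A* 144.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

Ignatiadis, N. and Ma, L. (2025). Partially Bayes p-values for large scale inference. arXiv:2512.08847.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.

Ignatiadis, N., Saha, S., Sun, D. L. and Muralidharan, O. (2023). Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data. *JASA* 118.

Ignatiadis, N. and Sen, B. (2025). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. *Ann. Statist.* 53.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.

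Nandy, S., Ling, W. and Ignatiadis, N. (2026). How does limma-trend work? An empirical partially Bayes perspective. arXiv:2605.21304.

Newman, M. (2026). On rigidity of infinite exchangeable sequences. arXiv:2610.18992.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT.*

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. *Stat. Appl. Genet. Mol. Biol.* 3.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25.

Vandermeulen, R. A. and Saitenmacher, R. (2022). Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.

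Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.

## Supplement: Proofs

Throughout, $g_0$ is the standard normal density. We normalize the measure $du$ on configurations so that, under noise density $w$, the null density of $(T,U)$ is $\prod_jw(u_j+t)$. Constants $C,c$ may change from line to line.

### S.1 Auxiliary lemmata

**Lemma S1.** *Let $W$ be regular and let $F\in\mathcal W$. If $\phi_W\phi_F'=\phi_W'\phi_F$ on $\mathbb R$, then $F=W$.*

*Proof.* The ratio $\phi_F/\phi_W$ is locally constant off the zeros of $\phi_W$, and it equals one near the origin. If $W$ is determined by its moments, then $F$ has the same moments, so $F=W$.

Otherwise the zeros of $\phi_W$ are simple and have no finite accumulation point. At such a zero $s_0$ we have $\phi_F(s_0)=0$ by continuity. The ratio therefore tends to $\phi_F'(s_0)/\phi_W'(s_0)$ from both sides. Hence it equals one wherever it is defined. ∎

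**Lemma S2.** *Let $X_1,\dots,X_m$ be independent. Consider either the class of products of intervals in $\mathbb R^{K-1}$, or the class of half-lines $(-\infty,x]$ in $\mathbb R$. With probability at least $1-(m+1)^{-2K}$, the empirical law of the $X_i$ and their average law differ by at most $5\sqrt{K\log(m+1)/m}$ on every set in the class.*

*Proof.* Either class picks out at most $(m+1)^{2K-2}$ subsets of any $m$ points. Symmetrization and Massart's finite class lemma bound the expected supremum by $4\sqrt{K\log(m+1)/m}$. The bounded differences inequality bounds the probability of an excess $x$ by $e^{-2mx^2}$. These tools require only independence (Boucheron et al., 2013). ∎

### S.2 Proof of Theorem 2

We may take $K=2k+2$. Since $2\sigma_W^2=\mathbb E_W(\varepsilon_1-\varepsilon_2)^2$, the average variance under $G$ is also finite. Equip $\mathcal W$ with the quadratic Wasserstein metric, which makes it a Polish space with the same Borel sets as the weak topology. We write $\phi(s)$ and $\phi'(s)$ for the continuous functions $W\mapsto\phi_W(s)$ and $W\mapsto\phi_W'(s)$. They are bounded by $1$ and by $\sigma_W$, respectively. Define the complex vector spaces

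$$
\mathcal A_l^s=\operatorname{span}\{\phi(t_1)\cdots\phi(t_l):\ t_1+\dots+t_l=s\}.
$$

Knowing $\mathsf Q_l(G)$ is equivalent to knowing the $G$-integrals of all members of $\mathcal A_l^0$.

**Step 1: Density.** The space $\mathcal A_k^0$ is dense in $L^2((1+\sigma_W^2)G^\star)$, and hence in $L^2(G^\star)$. Indeed, a function orthogonal to it defines a finite complex measure on $\mathcal V$ that annihilates $\mathcal A_k^0$. This space contains $1$ and is closed under conjugation, so the real and imaginary parts of the measure annihilate it and have total mass zero. If either were nonzero, its normalized positive and negative parts would contradict $k$-identifiability.

**Step 2: An isometry.** If $q\in\mathcal A_{k+1}^s$, then $|q|^2\in\mathcal A_{2k+2}^0$. So the $L^2$ norms satisfy $\|q\|_G=\|q\|_{G^\star}$. This equality extends to the closure $\mathcal B^s$ of $\mathcal A_{k+1}^s$ in $L^2(G+G^\star)$.

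Since $\mathcal A_k^0\subset\mathcal A_{k+1}^0$, Step 1 shows that the identity on $\mathcal A_k^0$ extends to a linear isometry $J:L^2(G^\star)\to L^2(G)$, with $J1=1$. Also $\phi(s)\mathcal A_k^0\subset\mathcal A_{k+1}^s$. Approximating $f$ by members of $\mathcal A_k^0$ therefore gives

$$
\|q-\phi(s)Jf\|_G=\|q-\phi(s)f\|_{G^\star},\qquad q\in\mathcal B^s,\ f\in L^2(G^\star). \tag{S1}
$$

Taking $s=0$ and $f=q$ shows that $Jq=q$ for all $q\in\mathcal B^0$.

**Step 3: Differentiation.** For a product $p=\prod_{j=1}^k\phi(t_j)$ with $\sum_jt_j=0$, put $\dot p=\phi'(t_1)\prod_{j\ge2}\phi(t_j)$. The functions

$$
\phi(s+x)\,\phi(t_1-x)\prod_{j\ge2}\phi(t_j),\qquad x\in\mathbb R,
$$

all belong to $\mathcal A_{k+1}^s$. Their difference quotients in $x$ are bounded by $2\sigma_W$. By dominated convergence,

$$
\phi'(s)p-\phi(s)\dot p\in\mathcal B^s\qquad\text{for all }s. \tag{S2}
$$

By linearity, every $p\in\mathcal A_k^0$ has some $\dot p$ satisfying (S2). All laws have mean zero, so $\phi'(0)=0$, and (S2) at $s=0$ gives $\dot p\in\mathcal B^0$. Thus $J\dot p=\dot p$. Apply (S1) to the function in (S2), with $f-\dot p$ in place of $f$. The terms in $\dot p$ cancel, leaving

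$$
\|\phi'(s)p-\phi(s)Jf\|_G=\|\phi'(s)p-\phi(s)f\|_{G^\star}. \tag{S3}
$$

Now let $h$ be bounded and take $f=\phi'(s)h$. By Step 1, choose $p_l\in\mathcal A_k^0$ converging to $\phi(s)h$ in $L^2((1+\sigma_W^2)G^\star)$. The right side of (S3) then tends to zero. Also $p_l=Jp_l\to J[\phi(s)h]$ in $L^2(G)$. Passing to almost everywhere convergent subsequences yields

$$
\phi'(s)\,J[\phi(s)h]=\phi(s)\,J[\phi'(s)h]\qquad G\text{-almost everywhere}. \tag{S4}
$$

**Step 4: Localization.** Let $\chi_B$ denote the operator of multiplication by the indicator $\mathbf 1_B$. Fix $W\in\mathcal V$ and $F\in\mathcal W$ with $F\ne W$. By Lemma S1, there is an $s$ with

$$
\gamma:=\phi_F'(s)\phi_W(s)-\phi_F(s)\phi_W'(s)\ne0 .
$$

Choose open neighborhoods $B\ni W$ and $B'\ni F$ on each of which $\phi(s)$ and $\phi'(s)$ vary by at most $\eta\le1$. Put $X=\chi_{B'}J\chi_B$. By (S4) and the density of bounded functions, $\phi'(s)X\phi(s)=\phi(s)X\phi'(s)$ as bounded operators. Replacing each multiplier by its value at $W$ or $F$ gives $|\gamma|\,\|X\|\le C\eta\|X\|$, with $C$ independent of $\eta$. So $X=0$ for small $\eta$.

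Let $E\subset\mathcal V$ and $E'\subset\mathcal W$ be disjoint compact sets. The open rectangles just constructed cover $E\times E'$. By the Lebesgue number lemma, we can partition $E$ and $E'$ into finitely many Borel pieces so that every product of two pieces lies in one such rectangle. Summing over the pieces gives $\chi_{E'}J\chi_E=0$.

By inner regularity, for every Borel set $A\subset\mathcal V$ the function $J\mathbf 1_A$ vanishes $G$-almost everywhere outside $A$. Since $J\mathbf 1_A+J\mathbf 1_{\mathcal V\setminus A}=J1=1$, it follows that $J\mathbf 1_A=\mathbf 1_A$. Hence $G(A)=\|J\mathbf 1_A\|_G^2=G^\star(A)$. This includes $A=\mathcal V$, so $G=G^\star$. ∎

### S.3 Proof of Proposition 3

Regularity is preserved by rescaling in (a). It follows from the absence of zeros in (b), and from the exponential moment in (c).

(a) Write $Z_1-Z_2=\tau Y$, where $\tau$ is the random scale and $Y$ has a known law. The function $\mu(z)=\mathbb E[|Y|^z;Y\ne0]$ is continuous on $0\le\operatorname{Re}z\le2$, holomorphic inside, and not identically zero. By the reflection principle, it cannot vanish on an interval of the imaginary axis. The identity

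$$
\mathbb E[|Z_1-Z_2|^{\mathrm iy};Z_1\ne Z_2]=\mu(\mathrm iy)\,\mathbb E[\tau^{\mathrm iy}]
$$

thus determines the characteristic function of $\log\tau$ on a dense set, and hence everywhere.

(b) The map $\psi=(\psi_1,\dots,\psi_d)$ is continuously differentiable with nonnegative coordinates, and $\psi(0)=\psi'(0)=0$. By linear independence, there are $t_1,\dots,t_d$ for which the vectors $\psi'(t_j)$ form a basis of $\mathbb R^d$. The law $\mathsf Q_{d+2}$ determines the Laplace transform of the law of $a$ at every point

$$
\sum_{j=1}^d\psi(t_j+x_j)+\psi\Big(-\sum_jx_j\Big)+\psi\Big(-\sum_jt_j\Big),\qquad x\in\mathbb R^d .
$$

The Jacobian at $x=0$ is invertible, so these points contain an open set. Analyticity determines the Laplace transform, and so the law of $a$.

(c) Fix $v\in C(A)$ with $0\le v\le1$, and fix $\eta>0$. Consider the maps for which $v^2$ has uniform distance less than $\eta$ from the span of the functions $a\mapsto|\phi_{w_a}(t)|^2$, $t\in\mathbb R$. These maps form an open set. To see that it is dense, replace a given $w_a$ by

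$$
(1-\epsilon)w_a(x)+\epsilon\,g_0(x)\,\frac{1+v(a)\cos\Lambda x}{1+v(a)e^{-\Lambda^2/2}} .
$$

This changes the map by $O(\epsilon)$, uniformly in $\Lambda$. As $\Lambda\to\infty$, the new characteristic function at $\Lambda$ tends to $\epsilon v(a)/2$ uniformly in $a$, because the Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^1$.

Now intersect these open dense sets over a countable dense family of $v$ and rational $\eta$. For maps in the intersection, the span is dense in $C(A)$. Such a map is injective, and $\mathsf Q_2$ determines the mixing measure. ∎

### S.4 Proof of Proposition 4

Let $F_p=(1-p)\mathrm N(0,1)+p\,\mathrm N(1,2)$, and let $W_p$ be $F_p$ shifted by $-p$. The configuration law of $K$ draws from $W_p$ equals that for $F_p$, so it is a polynomial of degree at most $K$ in $p$. Under $G'$, let $p$ be uniform on $[0,1]$. Under $G^\star$, let $p$ follow the Gauss–Legendre quadrature rule with $k+1$ nodes in $(0,1)$. This rule is exact up to degree $2k+1$, so the configuration laws agree for $K\le2k+1$.

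Let $\mathcal V$ consist of the $k+1$ laws at the nodes. With $k$ replicates, the configuration law is $\sum_j\binom kjp^j(1-p)^{k-j}\Gamma_j$. Here $\Gamma_j$ is a finite mixture of normal laws whose covariance matrices have trace $(1-1/k)(k+j)$. Distinct normal laws are linearly independent (Yakowitz and Spragins, 1968), so the $\Gamma_j$ are too. Thus $\mathsf Q_k$ determines the first $k$ moments of $p$, and hence the weights on the nodes. This shows that $\mathcal V$ is $k$-identifiable.

Given $U=u$, the law of $T$ is a mixture of normal laws. The largest variance, $2/K$, occurs only when all replicates come from the second component, and the mean is then $1-p$. Let $p_0>0$ be the smallest node and $\overline\Phi$ the standard normal tail function. For large $t$,

$$
\begin{aligned}
P^{\rm or}(t,u,G^\star)&\le C_u\,\overline\Phi\big((t-1+p_0)\sqrt{K/2}\big),\\
P^{\rm or}(t,u,G')&\ge c_u\,\overline\Phi\big((t-1+p_0/2)\sqrt{K/2}\big),
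\end{aligned}
$$

where the second bound keeps only $p\le p_0/2$. So $P^{\rm or}(t,u,G')/P^{\rm or}(t,u,G^\star)\to\infty$ for every $u$. Evaluating this ratio at the level-$\alpha$ critical value under $G^\star$ and applying Fatou's lemma gives the displayed limit.

Finally, the likelihood ratio of $(T_1,U_1,\dots,U_n)$ under $G'$ with respect to $G^\star$ is a fixed integrable function of $(T_1,U_1)$. Convergence in probability therefore transfers from $G^\star$ to $G'$. ∎

### S.5 Proof of Theorem 6

For the upper bound we may assume $K\ge4$.

**Step 1: Holding out replicates.** We first show that

$$
\mathrm{TV}\big(\mathsf N_{K-r}(G),\mathsf N_{K-r}(G')\big)\le Ce^{-cr},\qquad 0\le r\le K. \tag{S5}
$$

The case $r=0$ is trivial, and the case $r>K/2$ follows from $r=\lfloor K/2\rfloor$ by marginalization. So let $1\le r\le K/2$. Put $m=K-r$, and let $(T,U)$ be computed from $\varepsilon_1,\dots,\varepsilon_m$.

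Uniformly on $\mathcal S_L$, Bernstein's inequality gives $\mathbb P_W[|T|>x]\le2\exp\{-cm\min(x^2,x)\}$. As $r\le m$, it follows that

$$
\mathbb E_W|T|^r\le\big(C\sqrt{r/m}\big)^r,\qquad \mathbb P_W\big[|T|>\sqrt{r/m}\big]\le2e^{-cr}. \tag{S6}
$$

Let $d(t,u)$ be the difference of the densities of $(T,U)$ under $G$ and $G'$, and put

$$
a(\omega)=\int\Big|\int e^{\mathrm i\omega t}d(t,u)\,dt\Big|\,du=\sup_{|h|\le1}\big|(\mathbb E_G-\mathbb E_{G'})[h(U)e^{\mathrm i\omega T}]\big| .
$$

The held-out errors are conditionally independent with mean zero. So for $j\le r$,

$$
\mathbb E[h(U)T^j]=\mathbb E\Big[h(U)\prod_{l=1}^j(T-\varepsilon_{m+l})\Big].
$$

The integrand on the right is a function of the configuration of all $K$ replicates. Its expectation is thus the same under $G$ and $G'$. Taylor's theorem and (S6) now give $a(\omega)\le2(C|\omega|/\sqrt{rm})^r$. For a small enough $c_0\le1$, this means

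$$
a(\omega)\le2e^{-r}\qquad\text{for }|\omega|\le\omega_0:=c_0\sqrt{rm}.
$$

For larger $|\omega|$, shift the contour in $\int e^{\mathrm i\omega t}\prod_jw(u_j+t)\,dt$ by $\mathrm iy\operatorname{sign}(\omega)$, with $0\le y\le1/L$. The shift is justified because, by Definition 5 and the mean value property, $w$ is bounded and tends to zero at infinity on $|\operatorname{Im}z|\le1/L$. Integrating over $u$ gives $a(\omega)\le2\exp(Lmy^2-|\omega|y)$. With $y=\omega_0/(2Lm)$, this is at most $2e^{-|\omega|y/2}$ for $|\omega|\ge\omega_0$. Since $\omega_0y=c_0^2r/(2L)$,

$$
\int a(\omega)\,d\omega\le4\omega_0e^{-r}+8y^{-1}e^{-\omega_0y/2}\le C\sqrt m\,e^{-cr}.
$$

By Fourier inversion, $\int|d(t,u)|\,du\le C\sqrt m\,e^{-cr}$ for almost every $t$. Integrating over $|t|\le\sqrt{r/m}$, and using (S6) for the remaining $t$, proves (S5).

**Step 2: Extrapolation.** Let $F_0$ be the uniform law on $[0,1]$. For a Borel set $B\subset\mathbb R^K$, consider the polynomial

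$$
g(\zeta)=\int\{(1-\zeta)W+\zeta F_0\}^{\otimes K}(B)\,(G-G')(dW),\qquad\zeta\in\mathbb C .
$$

We must bound $g(0)$. For $\zeta\in[0,1]$, expand the product according to the number $r$ of factors $F_0$. Then (S5) gives

$$
|g(\zeta)|\le C\sum_{r=0}^K\binom Kr\zeta^r(1-\zeta)^{K-r}e^{-cr}\le Ce^{-c_1\zeta K},\qquad c_1=1-e^{-c}.
$$

For complex $\zeta$, the function $v=\mathbf 1_{[0,1]}/w-1$ has $W$-mean zero and $W$-variance at most $L$. The total variation norm of $(1-\zeta)W+\zeta F_0$ is therefore

$$
\int|1+\zeta v|\,dW\le(1+L|\zeta|^2)^{1/2}.
$$

Hence $|g(\zeta)|\le2e^{LK|\zeta|^2/2}$.

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. There is an absolute $\beta\in(0,1)$ such that a polynomial bounded in modulus by $A_1$ on $[\eta/2,\eta]$ and by $A_2$ on $|\zeta|\le\eta$ is bounded by $A_1^\beta A_2^{1-\beta}$ at zero. Here $\beta$ is the harmonic measure of the slit in the slit disc. For $\eta\le1$ we obtain

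$$
|g(0)|\le C\exp\{K(L\eta^2-\beta c_1\eta)/2\}.
$$

Taking $\eta=\min\{1,\beta c_1/(2L)\}$ proves the upper bound.

**Step 3: Lower bound.** Let $W_p=(1-p)\mathrm N(-p,1)+p\,\mathrm N(1-p,1)$, and set $p_l=l/(2K)$ for $0\le l\le K+1$. Give $W_{p_l}$ the weight $2^{-K}\binom{K+1}l$, using even $l$ for $G$ and odd $l$ for $G'$. As in Section S.4, the configuration law is a polynomial of degree at most $K$ in $p$. Its finite difference of order $K+1$ vanishes, so $\mathsf Q_K(G)=\mathsf Q_K(G')$.

On the other hand, $\phi_{W_{p_l}}(2\pi)^K=(-1)^le^{-2\pi^2K}$. So the expectations of $\cos(2\pi\sum_j\varepsilon_j)$ under the two null laws differ by $2e^{-2\pi^2K}$. ∎

### S.6 Proof of Theorem 8

We begin in the frequentist frame.

**Step 1: Uniform convergence.** Let $p(t,u;G)$ and $f(u;G)$ be the null densities of $(T,U)$ and of $U$. Put $\overline p(t,u)=\prod_j\overline w(u_j+t)$ and $\overline f=\int\overline p\,dt$, and define $\underline p$ and $\underline f$ likewise. The log-sum inequality and Assumption 7 give

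$$
\int\overline f\log(\overline f/\underline f)\le\iint\overline p\log(\overline p/\underline p)<\infty .
$$

Let $\lambda(u,G)=\log\{f(u;G^\star)/f(u;G)\}$. Let $\tau(u,G)$ be the total variation distance between the conditional laws of $T$ given $U=u$ under $G$ and $G^\star$. By dominated convergence, both functions are continuous in $G$ on the compact space $\mathcal P(\mathcal W_0)$, and $\mathsf N_K(G)$ is continuous in total variation. Both functions also have envelopes in $L^1(\overline f)$. Each of the two families is therefore covered by finitely many brackets of any prescribed $L^1(\overline f)$ size.

The $U_i$ are independent with densities at most $\overline f$, and their average density $f(\cdot;G_n)$ converges pointwise to $f(\cdot;G^\star)$. The weak law for uniformly integrable arrays, applied to the brackets, gives

$$
\begin{aligned}
\frac1n\sum_i\lambda(U_i,G)&\to\mathrm{KL}(G):=\int\lambda(u,G)f(u;G^\star)\,du,\\
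\frac1n\sum_i\tau(U_i,G)&\to\Omega(G):=\int\tau(u,G)f(u;G^\star)\,du,
\end{aligned} \tag{S7}
$$

in probability and uniformly in $G$. Both limits are continuous.

**Step 2: Posterior concentration.** The set $\mathcal F=\{\mathrm{KL}=0\}$ consists of the $G$ with $\mathsf Q_K(G)=\mathsf Q_K(G^\star)$. On it, $\Omega(G)=\mathrm{TV}(\mathsf N_K(G),\mathsf N_K(G^\star))\le\Delta$.

If $O\supset\mathcal F$ is open, compactness gives $\gamma>0$ with $\mathrm{KL}\ge3\gamma$ outside $O$. The open set $\{\mathrm{KL}<\gamma\}$ has positive prior mass. By (S7), with probability tending to one,

$$
\Pi(O^c\mid U_1,\dots,U_n)\le e^{-n\gamma}/\Pi(\mathrm{KL}<\gamma).
$$

Put $e_i=\int\tau(U_i,G)\,\Pi(dG\mid U_1,\dots,U_n)$, so that $|P_i^{\rm PB}-P_i^\star|\le e_i$. Taking $O=\{\Omega<\Delta+\epsilon\}$ and using (S7) again gives

$$
\limsup_n\frac1n\sum_i\mathbb E\,e_i\le\Delta. \tag{S8}
$$

This proves (a).

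**Step 3: Calibration and power.** Let $\eta=(n^{-1}\sum_i|P_i^{\rm PB}-P_i^\star|)^{1/2}$. Then $\limsup\mathbb E\eta\le\sqrt\Delta$, and all but at most $\eta n$ units satisfy $|P_i^{\rm PB}-P_i^\star|\le\eta$.

The variables $P^{\rm or}(T_i-\theta_i,U_i,G^\star)$, $i\le n$, are independent and equal $P_i^\star$ for null $i$. Their average law tends to the uniform law in total variation. By Lemma S2, the uniform distance $\xi$ between their empirical distribution function and that of the uniform law satisfies $\mathbb E\xi\to0$. For every $x$,

$$
\#\{i\in\mathcal H_0:P_i^{\rm PB}\le x\}\le n(x+2\eta+\xi),
$$

which proves (b).

Let $R=|\mathcal R^\star_{\alpha'}|$. At least $R-\eta n$ members of $\mathcal R_{\alpha'}^\star$ have $P_i^{\rm PB}\le\alpha'R/n+\eta$. If $(\alpha-\alpha')R\ge2\eta n$, this threshold is at most $\alpha(R-\eta n)/n$, so BH at level $\alpha$ rejects all of them. Otherwise $R<2\eta n/(\alpha-\alpha')$. In both cases $|\mathcal R^\star_{\alpha'}\setminus\mathcal R_\alpha|\le2\eta n/(\alpha-\alpha')$, which proves (c).

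**Step 4: Empirical Bayes frame.** Here $G_n\to G^\star$ almost surely. Conditioning on the $W_i$ and applying the reverse Fatou lemma gives (a)–(c) and (S8). By exchangeability of the configurations, $\mathbb Ee_i$ does not depend on $i$. Given all configurations, a null $P_i^\star$ is uniform and $e_i$ is fixed. The supremum in (d) is therefore at most $e_i$, which proves (d).

The bounds on $\Delta$ follow from Theorems 2 and 6. ∎

### S.7 Proof of Theorem 9

(a) Condition on the split and on the half other than $I$. Apply Lemma S2 to the differences $D_i$ and to the scores $S_I(\varepsilon_i)$, $i\in I$, where $\varepsilon_i=(\varepsilon_{ij})_{j\le K}$. With probability at least $1-2m^{-2K}$, we have $G_I\in\mathcal C_I$ and

$$
\frac1m\#\{i\in I:S_I(\varepsilon_i)\le y\}\le\mathsf N_K(G_I)(S_I\le y)+\rho\qquad\text{for all }y .
$$

Fix $x<1$. Among the null units in $I$ with $\widetilde P_i\le x$, if there are any, let $y$ be the largest score. The left side counts all of these units, and the right side is at most $x$ by (4). Summing over both halves proves the bound.

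If BH makes $R$ rejections, their p-values are at most $\alpha R/n$. So at most $\alpha R$ of them are null.

(b) The map $(t,u,G)\mapsto P^{\rm or}(t,u,G)$ is jointly continuous for $G\in\mathcal P(\mathcal W_0)$. Indeed, $p(t,u;G)$ is positive and jointly continuous. It is bounded by $\|\overline w\|_\infty^{K-1}\overline w(u_1+t)$, so its tails in $t$ are uniformly small for bounded $u$.

Consider deterministic sequences $H_n\to G^\star$ in $\mathcal P(\mathcal W_0)$ and $G_n'$ on $\mathcal W$, where $G_n'$ has average variance at most $M$ and $\mathsf Q_K(G_n')\to\mathsf Q_K(G^\star)$ weakly. Give $\mathcal W$ the weak topology. The sets $\{W:\sigma_W^2\le R\}$ are compact, so $(G_n')$ is tight by Markov's inequality. By Theorem 2, its only limit point is $G^\star$. Hence $\mathsf N_K(G_n')\to\mathsf N_K(G^\star)$ weakly. By the extended continuous mapping theorem and Pólya's theorem,

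$$
\sup_{x\in[0,1]}\big|\mathsf N_K(G_n')\big(P^{\rm or}(\cdot,\cdot,H_n)\le x\big)-x\big|\to0. \tag{S9}
$$

Under the random split, $G_I\to G^\star$ in probability for both halves. Step 2 of Section S.6, with $\mathcal F=\{G^\star\}$, gives $\widehat G\to G^\star$ in probability. On the event in (a), $\mathcal C_I$ is nonempty, and each of its members satisfies $\|\mathsf Q_K(G)-\mathsf Q_K(G_I)\|_\square\le2\rho\to0$. Applying (S9) along almost surely convergent subsequences shows that $\max_{i\in I}|\widetilde P_i-S_I(Z_i)|\to0$ in probability.

Finally, (S7) gives

$$
\frac1m\sum_{i\in I}|S_I(Z_i)-P_i^\star|\le\Omega(\widehat G)+o_{\mathbb P}(1)=o_{\mathbb P}(1).
$$

All these quantities are bounded, so they also converge in mean. The statement about BH follows from Step 3 of Section S.6. ∎

### S.8 Proof of Theorem 10

(a) Let $G^\star$ be supported on centered normal laws with variances in $[1/M,M]$. Let $G$ have average variance at most $M$, and suppose $\|\mathsf Q_K(G)-\mathsf Q_K(G^\star)\|_\square\le\delta\le1/3$. Put $\ell=\log(1/\delta)$, and write $\lesssim$ for inequality up to a factor $C\ell^C$. We prove that

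$$
\mathfrak D_{\rm BL}(\mathsf N_K(G),\mathsf N_K(G^\star))\lesssim\sqrt\delta . \tag{S10}
$$

The claim follows with $G^\star=G_I$ and $\delta=2\rho$, after enlarging $C$ to cover small $n$.

**Step 1: Truncation.** Let $B=2\sqrt{M\ell}$, so that $\mathbb P_G[|\varepsilon_1-\varepsilon_2|>B]\le3\delta$. For $X\sim W$ with lower median $\mu$, put

$$
\pi_W=\mathbb P[|X-\mu|>B],\qquad Y=(X-\mu)\mathbf 1\{|X-\mu|>B\}.
$$

Then $\pi_W\le2\,\mathbb P_W[|\varepsilon_1-\varepsilon_2|>B]$, so $\int\pi_W\,dG\le6\delta$. Since $|\mu|\le\sigma_W$, we also have $\mathbb E|Y|\le(2\sigma_W^2\pi_W)^{1/2}$.

Replace each $W$ by the law of $X-Y+\mathbb EY$, which is centered and supported on $[-2B,2B]$. This changes $\mathsf N_K(G)$ by at most $C\sqrt\delta$ in $\mathfrak D_{\rm BL}$, and $\mathsf Q_K(G)$ by at most $6K\delta$ in total variation. We may therefore assume that $G$ is supported on such laws, and that the box distance is at most $C\delta$.

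Let $h$ be a smooth function of $D$ whose derivatives of orders $0$ to $K$ are bounded by $A(1+|D|)^4$. Then

$$
|\mathbb E_Gh-\mathbb E_{G^\star}h|\lesssim A\delta . \tag{S11}
$$

To see this, multiply $h$ by a smooth cutoff that equals one on $[-4B,4B]^{K-1}$ and vanishes outside $[-4B-1,4B+1]^{K-1}$. This leaves $\mathbb E_Gh$ unchanged and changes $\mathbb E_{G^\star}h$ by at most $CA\delta$. Then integrate by parts once in each coordinate.

**Step 2: Low frequencies.** Let $\Lambda=\sqrt{M\ell}$. By (3) and (S11), $\int|R_W(s)|^2\,dG\lesssim\delta$ for $|s|\le2\sqrt K\Lambda$. Solving the differential equation that defines $R_W$ gives

$$
\phi_W(s)-e^{-\sigma_W^2s^2/2}=\int_0^se^{-\sigma_W^2(s^2-x^2)/2}R_W(x)\,dx .
$$

Let $t\in[-2\Lambda,2\Lambda]^K$. It follows that both $\prod_j\phi_W(t_j)$ and $|\phi_W(|t|/\sqrt2)|^2$ have $L^1(G)$ distance $\lesssim\sqrt\delta$ from $e^{-\sigma_W^2|t|^2/2}$. These two functions are equal $G^\star$-almost everywhere. The second is $\mathbb E_W\cos\{|t|(\varepsilon_1-\varepsilon_2)/\sqrt2\}$, to which (S11) applies. So the characteristic functions of $\mathsf N_K(G)$ and $\mathsf N_K(G^\star)$ differ by $\lesssim\sqrt\delta$ on this cube.

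**Step 3: High frequencies.** Let $\kappa$ be an even Schwartz function with $\mathbf 1_{[-1,1]}\le\hat\kappa\le\mathbf 1_{[-2,2]}$. Let $\widetilde W$ be the convolution of $W$ with $\Lambda\kappa(\Lambda\,\cdot)$, a signed measure of total variation at most $\|\kappa\|_1$. The difference $e_W$ of the distribution functions of $W$ and $\widetilde W$ satisfies

$$
\|e_W\|_2^2=\frac1{2\pi}\int|\phi_W(s)|^2\,\frac{\{1-\hat\kappa(s/\Lambda)\}^2}{s^2}\,ds=\Lambda^{-1}\,\mathbb E_W\,b\big(\Lambda(\varepsilon_1-\varepsilon_2)\big),
$$

where $b$ has Fourier transform $\{1-\hat\kappa(s)\}^2/s^2$. The function $b$ has bounded variation, because the Fourier transform of $b'$ belongs to the Sobolev space $H^1$. Hence the averages of $\|e_W\|_2^2$ under $G$ and $G^\star$ differ by at most $C\delta$. Under $G^\star$, we have $|\phi_W(s)|^2\le\delta$ for $|s|\ge\Lambda$. So both averages are at most $C\delta$.

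Now let $\psi$ be a test function for $\mathfrak D_{\rm BL}$. At a cost of $C\delta$, we may take it to be $2$-Lipschitz and supported in $[-2B-1,2B+1]^K$. Replace $W$ by $\widetilde W$ one coordinate at a time, and integrate by parts in that coordinate. This changes $\int\psi\,dW^{\otimes K}$ by at most $C\sqrt B\,\|e_W\|_2$, whose average under either population is $\lesssim\sqrt\delta$. By Step 2 and Fourier inversion, the density of $\int\widetilde W^{\otimes K}(G-G^\star)(dW)$ is $\lesssim\sqrt\delta$ in absolute value everywhere. Integrating it against $\psi$ proves (S10).

(b) Let $a=c_0n^{-1/4}$ with $c_0$ small, and let $\Lambda=\{2K\log(1/a)\}^{1/2}$. Compare standard normal noise with the common noise density

$$
w(x)=g_0(x)\,\frac{1+a\cos\Lambda x}{1+ae^{-\Lambda^2/2}},
$$

which is centered and has variance at most $2$. The likelihood ratio of one configuration is

$$
(1+ae^{-\Lambda^2/2})^{-K}\ \mathbb E\prod_{j=1}^K\{1+a\cos\Lambda(u_j+T)\},\qquad T\sim\mathrm N(0,1/K).
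$$

In the expansion of the product, each term linear in $a$ has expectation at most $ae^{-\Lambda^2/(2K)}=a^2$ in absolute value. The ratio is therefore $1+O(a^2)$ uniformly in $u$, and the $\chi^2$ divergence is $O(a^4)$. For small $c_0$, the two laws of $(U_1,\dots,U_n)$ are within $1/4$ in total variation.

Under standard normal noise, the confidence set then contains both null laws with probability at least $1-0.1-0.1-1/4>1/2$. The test function $\cos(\Lambda z_1)/\Lambda$ shows that their distance is at least $a/(3\Lambda)$, which is of order $n^{-1/4}(\log n)^{-1/2}$. ∎
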